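\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\kpq}{\kappa_{\mathbf{pq}}}

\title{A Short Proof of the Policy Improvement Bound\\ for Robust Successor Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transfer in Reinforcement Learning (RL) asks an agent to act well in a new task using a library of tasks that it has already solved.
\citet{nikulski2026} bound the loss of {\em Generalized Policy Improvement} (GPI) with {\em robust successor features}, where both rewards and dynamics may change.
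Their proof combines ten auxiliary results with the GPI theorem of \citet{barreto2017}.
We prove their theorem from the definitions, under the same hypotheses, by applying one telescoping identity twice.
The argument never evaluates a library policy in the new task and does not invoke the GPI theorem.
It also shrinks every term of the bound.
In particular, the cross-dynamics term falls from order $(1-\gamma)^{-3}$ to order $(1-\gamma)^{-2}$, which a three-state example shows to be optimal.
\end{abstract}

\section{Introduction}

A reinforcement learning agent that has solved several tasks should not have to start again when it meets a similar one.
How much it loses by reusing its old solutions depends on what has changed.

When only the reward changes, {\em successor features} (SFs) \citep{dayan1993,barreto2017} give the value of each stored policy in the new task by an inner product.
{\em Generalized Policy Improvement} (GPI) acts greedily on the largest of these values.
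\citet{barreto2017} bound its loss in two stages: GPI is nearly as good as every stored policy, and a policy from a nearby task is nearly optimal.

When the dynamics change too, the {\em robust successor features} of \citet{nikulski2026} supply scores that follow the new kernel for one step and the old kernel afterwards.
Their Theorem~1 bounds the loss of GPI with these scores.
Its proof, the only one we know of, keeps the two stages above.
Both stages concern the true value of each stored policy in the new task, which the scores no longer represent.
That value must therefore be compared with the score, with the value of GPI, and with the optimum.

In this work, we show that this intermediate value is unnecessary.
The equation defining robust SFs directly gives a one-step inequality for the GPI action and a reverse inequality for every action.
Summing each along trajectories proves the theorem.
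We contribute:
\begin{itemize}
\item A {\bf short, self-contained proof} of Theorem~1 of \citet{nikulski2026}.
It uses the performance difference identity \citep{ng1999,kakade2002}, with a maximum of state values as one baseline, an idea taken from \citet{cheng2020}.
\item A {\bf smaller bound}, which the same proof gives at no extra cost, and an {\bf example} showing that its cross-dynamics term has the right order.
\end{itemize}

{\bf Structure}.
Section~\ref{sec:prelim} recalls the setting, Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} compares the two proofs.
Appendix~\ref{sec:theory} contains the complete arguments, and Appendix~\ref{sec:related} traces their ingredients to earlier work.

{\bf Notation}.
Task weights are bold column vectors.
The Euclidean norm is $\|\cdot\|$, the $\ell_1$ norm is $\|\cdot\|_1$, and the spectral norm of a matrix is $\|\cdot\|_2$.

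\section{Preliminaries}
\label{sec:prelim}

The model and the definitions in this section are those of \citet{nikulski2026}.

\subsection{Markov Decision Process (MDP)}

All tasks share a state space $\mathcal S$, an action space $\mathcal A$, a discount $\gamma\in[0,1)$, and features $\phi(s,a,s')\in\mathbb R^d$ and $\varphi(s,a,s')\in\mathbb R^k$.
The class $\mathcal M^{\phi,\varphi}$ consists of the MDPs $M_{\bw,\bp}$ whose reward and transition kernel are
\[
\mathcal R(s,a,s')=\phi(s,a,s')^\top\bw,
\qquad
P_\bp(s'|s,a)=\varphi(s,a,s')^\top\bp,
\]
with $\bw\in\mathbb R^d$, $\bp\ge0$ and $\|\bp\|_1=1$.
We write $V^\mu_{\bw,\bp}$ and $Q^\mu_{\bw,\bp}$ for the expected discounted return of a policy $\mu$ from a state and from a state-action pair, and we mark optimal values with a star.

From MDP theory we need only the Bellman equations \citep{puterman1994}: the value of a stationary policy is the unique bounded solution of its Bellman equation, and $V^*(s)=\max_aQ^*(s,a)$.

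\subsection{Robust Successor Features}

Let $\cC\subset\mathcal M^{\phi,\varphi}$ be a nonempty library.
For each task $j=(\bz,\bq)\in\cC$, let $\pi_j$ be an optimal stationary policy of $M_{\bz,\bq}$, possibly stochastic.
Its robust SFs $\tau_j(s,a)\equiv\tau(s,a,\bz,\bq)\in\mathbb R^{k\times d}$ are the solution of
\begin{equation}
\tau_j(s,a)^\top=\sum_{s'}\bigl[\phi(s,a,s')+\gamma\psi_j(s')\bigr]\varphi(s,a,s')^\top,
\qquad
\psi_j(s):=\sum_a\pi_j(a|s)\,\tau_j(s,a)^\top\bq.
\label{eq:tau}
\end{equation}
Given arbitrary approximations $\tilde\tau_j$ and a target task $M_{\bw,\bp}$, a GPI policy is any $\pi$ with
\begin{equation}
\pi(s)\in\arg\max_{a\in\mathcal A}\,\max_{j\in\cC}\ \bp^\top\tilde\tau_j(s,a)\,\bw.
\label{eq:gpi}
\end{equation}

\section{Policy Improvement with Robust Successor Features}
\label{sec:main}

The bound involves the following constants:
\begin{gather*}
\phi_{\max}:=\max_{s,a,s'}\|\phi(s,a,s')\|,
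\qquad
L_\varphi:=\max_{s,a}\sum_{s'}\|\varphi(s,a,s')\|,
\qquad
\kpq:=\min\bigl(2,L_\varphi\|\bp-\bq\|\bigr),\\
\bar\kappa:=\max_{(\bz,\bq)\in\cC}\kpq,
\qquad
\rho_\cC:=\max_{s,a,\,j\in\cC}\|\tau_j(s,a)-\tilde\tau_j(s,a)\|_2.
\end{gather*}
For countable spaces or an infinite library, read extrema as suprema and infima, assume that these constants are finite, and take the bounded solution of Eq.~\ref{eq:tau}.
The proof is unchanged.

In the next statement, Eq.~\ref{eq:old} is Theorem~1 of \citet{nikulski2026}, and Eq.~\ref{eq:new} is the bound that our argument produces (proof in App.~\ref{sec:theory}).

\begin{theorem}
\label{thm:main}
Let $M_{\bw,\bp}\in\mathcal M^{\phi,\varphi}$, and let $\pi$ be a GPI policy for the library $\cC$.
For every $s\in\mathcal S$ and $a\in\mathcal A$,
\begin{align}
&Q^*_{\bw,\bp}(s,a)-Q^\pi_{\bw,\bp}(s,a)\nonumber\\
&\quad\le\frac{2\gamma}{1-\gamma}\left(\phi_{\max}\min_{(\bz,\bq)\in\cC}\Bigl(\|\bw-\bz\|+\frac{\kpq\|\bz\|}{2(1-\gamma)}\Bigr)+\frac{\phi_{\max}\|\bw\|}{2(1-\gamma)}\,\bar\kappa+\|\bw\|\rho_\cC\right)\label{eq:new}\\
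&\quad\le\frac{2}{1-\gamma}\left(\phi_{\max}\min_{(\bz,\bq)\in\cC}\Bigl(\|\bw-\bz\|+\frac{\kpq\|\bz\|}{1-\gamma}\Bigr)+\frac{\gamma\,\phi_{\max}\|\bw\|}{(1-\gamma)^2}\,\bar\kappa+\|\bw\|\rho_\cC\right).\label{eq:old}
\end{align}
\end{theorem}

The proof uses two functions that the library already provides.
Up to explicit errors, $\max_i\psi_i^\top\bw$ lies below the value of GPI, and $\psi_j^\top\bz$ lies above the optimal value for each $j=(\bz,\bq)$.
The second function exceeds the first by at most $\psi_j^\top(\bz-\bw)$.

The {\em cross-dynamics term}, the one containing $\bar\kappa$, remains even if the library contains the target and the features are exact.
The next result shows that it cannot be dropped and that its exponent of $1/(1-\gamma)$ in Eq.~\ref{eq:new} cannot be lowered.
It plays no part in the proof of Thm.~\ref{thm:main}.

\begin{proposition}
\label{prop:example}
For every $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2]$, there is a three-state instance with $(\bw,\bp)\in\cC$, $\rho_\cC=0$, $\phi_{\max}=\|\bw\|=1$ and $\bar\kappa=2\sqrt2\,\varepsilon$, in which some pair $(s,a)$ has
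\[
Q^*_{\bw,\bp}(s,a)-Q^\pi_{\bw,\bp}(s,a)=\frac{2\gamma^2\varepsilon}{(1-\gamma)(1-\gamma+\varepsilon)}.
\]
As $\varepsilon\to0$, the ratio of this loss to the bound in Eq.~\ref{eq:new} tends to $\gamma/\sqrt2$.
\end{proposition}

\section{Discussion}
\label{sec:disc}

\paragraph{Simplicity.}
The original proof uses five lemmas, five propositions and Theorem~1 of \citet{barreto2017}.
At its core are four comparisons of value functions:
\begin{enumerate}
\item the optimal values of the target and of a library task;
\item the values of a library policy in its own task and in the target;
\item the values of that policy under the two kernels, with the target reward weights;
\item the values of that policy and of GPI in the target.
\end{enumerate}
The last three all involve the target value of a library policy.
We replace them with a single one-step inequality for the GPI action, and we need only one direction of the first.
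A separate estimate of how the kernel changes expected rewards is also unnecessary, because we bound the vector $\phi+\gamma\psi_j$ as a whole.
The elementary norm estimates are common to both proofs and are proved where we use them.

\paragraph{Horizon.}
Changing the kernel for one step moves a score by at most $\kpq\phi_{\max}\|\bw\|/(1-\gamma)$.
The original proof sums this error over time to obtain an error in value, and the GPI theorem then sums it over time again.
We sum it once, which is why the shorter proof saves a factor of $1/(1-\gamma)$.

\paragraph{Assumptions.}
The proof uses optimality of $\pi_j$ only for the task chosen in the minimum, so the other library policies may be arbitrary.
It also allows $\kpq$ to be replaced by the actual distance $\max_{s,a}\|P_\bp(\cdot|s,a)-P_\bq(\cdot|s,a)\|_1$.

\appendix

\section{Theoretical Results}
\label{sec:theory}

We record the telescoping identity (Eq.~\ref{eq:tel}) and read three facts off the definition of $\tau_j$ (Lem.~\ref{lem:facts}).
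Thm.~\ref{thm:main} follows from these.
The example for Prop.~\ref{prop:example} comes last.

\begin{remark}[Notation]
Values without subscripts refer to the target $M_{\bw,\bp}$.
Put $h:=\phi_{\max}/(1-\gamma)$ and, for bounded $f:\mathcal S\to\mathbb R$,
\[
Tf(s,a):=\sum_{s'}P_\bp(s'|s,a)\bigl[\phi(s,a,s')^\top\bw+\gamma f(s')\bigr].
\]
\end{remark}

Along any trajectory, $\sum_{t\ge0}\gamma^t\bigl(\gamma f(S_{t+1})-f(S_t)\bigr)=-f(S_0)$.
Adding the discounted rewards and taking expectations gives, for every policy $\mu$ in the target,
\begin{equation}
V^\mu(s)-f(s)=\mathbb E^\mu\left[\sum_{t=0}^\infty\gamma^t\bigl(Tf(S_t,A_t)-f(S_t)\bigr)\,\middle|\,S_0=s\right].
\label{eq:tel}
\end{equation}

\begin{lemma}
\label{lem:facts}
For all $j=(\bz,\bq)\in\cC$, $s\in\mathcal S$, $a\in\mathcal A$ and $\bv\in\mathbb R^d$:
\begin{enumerate}
\item[(a)] $\|\psi_j(s)\|\le h$ and $\bq^\top\tau_j(s,a)\,\bz\le\psi_j(s)^\top\bz$;
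\item[(b)] $\bp^\top\tau_j(s,a)\,\bv=\sum_{s'}P_\bp(s'|s,a)\,[\phi(s,a,s')+\gamma\psi_j(s')]^\top\bv$;
\item[(c)] $|(\bp-\bq)^\top\tau_j(s,a)\,\bv|\le h\kpq\|\bv\|$.
\end{enumerate}
\end{lemma}

{\em Proof.}
Multiply the equation for $\tau_j^\top$ in Eq.~\ref{eq:tau} on the right by $\bq$, by $\bp$ and by $\bp-\bq$.

The first product, averaged over $a\sim\pi_j(\cdot|s)$, is the Bellman equation of $\pi_j$ under $P_\bq$ with vector reward $\phi$.
Hence $\psi_j(s)$ is an expected discounted sum of features and has norm at most $h$.
Also, $\bq^\top\tau_j\,\bz$ and $\psi_j^\top\bz$ are the action and state values of $\pi_j$ in $M_{\bz,\bq}$, where $\pi_j$ is optimal.
This gives (a).

The second product gives (b).
In the third, each bracket has norm at most $\phi_{\max}+\gamma h=h$.
The total weight $\sum_{s'}|\varphi(s,a,s')^\top(\bp-\bq)|$ is at most $2$, being the $\ell_1$ distance between two distributions, and at most $L_\varphi\|\bp-\bq\|$ by Cauchy--Schwarz.
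This gives (c). $\hfill\square$

\subsection*{Proof of Theorem~\ref{thm:main}}

{\em Lower bound on $V^\pi$.}
Let $F(s):=\max_{i\in\cC}\psi_i(s)^\top\bw$.
By Lem.~\ref{lem:facts}(b), $\bp^\top\tau_i\,\bw\le TF$ for every $i$.
Since $\|\bp\|\le\|\bp\|_1=1$, the scores $\bp^\top\tau_i\,\bw$ and $\bp^\top\tilde\tau_i\,\bw$ differ by at most $\rho_\cC\|\bw\|$.
So, for every $j=(\bz,\bq)\in\cC$ and all $s,a$,
\begin{align*}
\bq^\top\tau_j(s,a)\,\bw-h\bar\kappa\|\bw\|
&\le\bp^\top\tau_j(s,a)\,\bw\tag{Lem.~\ref{lem:facts}(c)}\\
&\le\max_{i\in\cC}\bp^\top\tilde\tau_i(s,\pi(s))\,\bw+\rho_\cC\|\bw\|\tag{Eq.~\ref{eq:gpi}}\\
&\le TF(s,\pi(s))+2\rho_\cC\|\bw\|.
\end{align*}
Averaging over $a\sim\pi_j(\cdot|s)$ and then maximizing over $j$ turns the first term on the left into $F(s)$.
Eq.~\ref{eq:tel} with $f=F$ and $\mu=\pi$ now gives
\begin{equation}
F-V^\pi\le\frac{(h\bar\kappa+2\rho_\cC)\|\bw\|}{1-\gamma}.
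\label{eq:lower}
\end{equation}

{\em Upper bound on $V^*$.}
Fix any $j=(\bz,\bq)\in\cC$ and let $G(s):=\psi_j(s)^\top\bz$.
For all $s,a$,
\begin{align*}
TG(s,a)-\phi_{\max}\|\bw-\bz\|
&\le\bp^\top\tau_j(s,a)\,\bz\tag{Lem.~\ref{lem:facts}(b)}\\
&\le\bq^\top\tau_j(s,a)\,\bz+h\kpq\|\bz\|\tag{Lem.~\ref{lem:facts}(c)}\\
&\le G(s)+h\kpq\|\bz\|.\tag{Lem.~\ref{lem:facts}(a)}
\end{align*}
Eq.~\ref{eq:tel} with $f=G$, maximized over $\mu$, gives
\begin{equation}
V^*-G\le h\|\bw-\bz\|+\frac{h\kpq\|\bz\|}{1-\gamma}.
\label{eq:upper}
\end{equation}

{\em Conclusion.}
Add Eqs.~\ref{eq:lower} and~\ref{eq:upper} to $G-F\le\psi_j^\top(\bz-\bw)\le h\|\bw-\bz\|$.
This bounds $V^*-V^\pi$ at every state, so
\begin{align*}
Q^*(s,a)-Q^\pi(s,a)
&=\gamma\sum_{s'}P_\bp(s'|s,a)\bigl(V^*(s')-V^\pi(s')\bigr)\\
&\le\frac{\gamma}{1-\gamma}\Bigl(2\phi_{\max}\|\bw-\bz\|+h\kpq\|\bz\|+h\bar\kappa\|\bw\|+2\rho_\cC\|\bw\|\Bigr).
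\end{align*}
Minimizing over $j$ gives Eq.~\ref{eq:new}.
For each $j$, these four terms are those of Eq.~\ref{eq:old} multiplied by $\gamma$, $\gamma/2$, $(1-\gamma)/2$ and $\gamma$, respectively.
Each factor is at most $1$, which proves Eq.~\ref{eq:old}. $\hfill\square$

\subsection*{Proof of Proposition~\ref{prop:example}}

{\em Proof.}
Take states $x,g,c$, with $g$ and $c$ absorbing, and actions \textsf{wait} and \textsf{leave}.
Leaving $x$ leads to $c$.
Two deterministic kernels $K_0,K_1$ differ only at $(x,\textsf{wait})$, where $K_0$ stays at $x$ and $K_1$ moves to $g$.
Let $\varphi=(K_0,K_1)^\top$, $\bp=(1,0)^\top$ and $\bq=(1-\varepsilon,\varepsilon)^\top$.
Then $L_\varphi=2$ and $\kpq=2\sqrt2\,\varepsilon$.

Let $d=1$ and $\bw=1$.
Transitions into $x$, $g$ and $c$ have features $-1$, $1$ and $\beta-1$, respectively, where
\[
\beta:=\frac{2\gamma\varepsilon}{1-\gamma+\varepsilon}\in(0,2).
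\]
Thus $\phi_{\max}=1$ and $h=1/(1-\gamma)$.
Take $\cC=\{(1,\bp),(1,\bq)\}$ and $\tilde\tau=\tau$.

Under $\bq$, the value $u$ of always waiting at $x$ satisfies $u=\varepsilon h+(1-\varepsilon)(-1+\gamma u)$, so
\[
u=-h+\frac{2\varepsilon h}{1-\gamma+\gamma\varepsilon}.
\]
The optimal value under $\bq$ is at least $u$.
By Lem.~\ref{lem:facts}(b), the task $(1,\bq)$ therefore gives \textsf{wait} a score at $x$ of at least
\[
-1+\gamma u=-h+\frac{2\gamma\varepsilon h}{1-\gamma+\gamma\varepsilon}>-h+\beta h.
\]
Both library tasks give \textsf{leave} the score $-h+\beta h$, so GPI waits.

In the target, GPI then stays at $x$ forever, and $V^\pi(x)=-h$.
Leaving at once is optimal, and $V^*(x)=-h+\beta h$.
Hence $Q^*(x,\textsf{wait})-Q^\pi(x,\textsf{wait})=\gamma\beta h$, which is the stated loss.
The bound in Eq.~\ref{eq:new} equals $2\sqrt2\,\gamma\varepsilon/(1-\gamma)^2$ here, and the limit follows. $\hfill\square$

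\section{Related Work}
\label{sec:related}

Robust SFs, the bound in Eq.~\ref{eq:old} and the one-step reading of the scores in Lem.~\ref{lem:facts}(b) are due to \citet{nikulski2026}.
The identification of $\psi_j$ with ordinary SFs and the bound $\kpq$ on the distance between kernels also appear in their proof.
That proof extends the one of \citet{barreto2017}, whose guarantee \citet{barreto2018} carried over to rewards outside the span of the features.
\citet{abdolshah2021} state a GPI bound under differing dynamics for SFs modeled by Gaussian processes.
Each of these analyses passes through the values of library policies in the task on which they are scored.

Our tools are classical.
Eq.~\ref{eq:tel} is the performance difference identity with an arbitrary baseline \citep{ng1999,kakade2002}, and Eq.~\ref{eq:upper} is a one-sided argument in the style of the simulation lemma \citep{kearns2002}.
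Looking one step ahead on the best of several state values is the principle of parallel rollout \citep{chang2004}.

The closest argument to Eq.~\ref{eq:lower} is in \citet[Sec.~3.1]{cheng2020}.
They combine the performance difference identity with the baseline $\max_iV^{\pi_i}$ in a single finite-horizon MDP, and they note that GPI scores lie below the one-step lookahead of this baseline.
What we add is that each value in the maximum can be left under its own kernel.
Eq.~\ref{eq:tau} then turns the mismatch of dynamics into a one-step error, and no library policy has to be evaluated in the target.

\end{document}
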